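# The Curse of Horizon for Transition-Suboptimal MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchowitz and Jamieson call an action $\alpha$-transition suboptimal if an optimal action reaches every next state with at least $1-\alpha$ times its probability. We determine how $\alpha$ governs learning in MDPs with arbitrarily many states and unique optimal actions, when the learner is given only a class containing $Q^\star$. The minimax number of episodes is $\exp(HC+o(H))$, where $C$ is the largest Shannon capacity of a channel on the actions with likelihood ratios at most $1/(1-\alpha)$. Since $C\sim\alpha^2/8$ for small $\alpha$, learning is polynomial precisely when $\alpha=O(\sqrt{\log H/H})$. No Bellman completeness or simulator is needed.

## 1 Introduction

Contextual bandits and Markov decision processes (MDPs) differ most sharply when the state space is large. Suppose a learner has $A$ actions and a finite class $\mathcal F$ containing the optimal Q-function. In a contextual bandit, $\mathrm{poly}(A,\log|\mathcal F|)$ samples suffice for constant accuracy, however many states there are. In an MDP of horizon $H$, about $A^H$ episodes are sufficient [12] and can be necessary [14].

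In their study of gap-dependent regret for tabular MDPs, Simchowitz and Jamieson [20, Appendix B.1] defined a parameter that connects the two models. An action $a$ is *$\alpha$-transition suboptimal* at $x$ if some optimal action $a^\star$ satisfies
$$p(x'\mid x,a^\star)\ \ge\ (1-\alpha)\,p(x'\mid x,a)\qquad\text{for all }x'. \tag{1}$$
Contextual bandits satisfy (1) with $\alpha=0$, and all MDPs satisfy it with $\alpha=1$. The parameter enters their bounds through a factor $1\vee\alpha H$, which suggests that bandit-like behavior ends near $\alpha=1/H$.

We ask how the exponential cost of reinforcement learning emerges as $\alpha$ moves from $0$ to $1$.

### 1.1 Contributions

For MDPs with unique optimal actions and $Q^\star\in\mathcal F$, we show the following.

- The minimax sample complexity is $\exp(HC_A(\alpha)+o(H))$ for every fixed $\alpha\in(0,1)$ (Corollary 2.1).
- It is polynomial in $H$ if and only if $\alpha=O(\sqrt{\log H/H})$. The underlying bounds are non-asymptotic (Proposition 2.2 and Theorem 2.4).
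- The cost rises to $\exp(\Omega(\alpha H))$ if the value class is replaced by a policy class, if ties are allowed, or if (1) is replaced by closeness in total variation (Theorem 2.3).

**What is $C_A(\alpha)$?** It is the largest capacity of a channel with $A$ inputs in which *every* pair of inputs satisfies (1). It behaves like $\alpha^2/8$ near $0$ and tends to $\log A$ as $\alpha\to1$. For two actions and $\alpha=1/2$, the complexity is about $1.06^H$ rather than $2^H$.

Our upper bound is statistical. The learner comes from a minimax argument, and we make no claim of computational efficiency.

### 1.2 Related Work

**Tabular bounds:** Dann et al. [3] removed the factor $1\vee\alpha H$ of [20] for all MDPs, and Chen et al. [2] sharpened the variance dependence. These bounds grow with the number of states.

**Realizability:** Polynomial guarantees are known when $Q^\star\in\mathcal F$ is combined with low Bellman rank [10], with coverability and Bellman completeness [21], or with coverability and resets [17]. Offline, a strong form of concentrability suffices [22].

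Even granting completeness or resets, coverability would not yield our result. Consider a binary tree in which the optimal action moves right with probability $\alpha$ and the other action never does. This satisfies (1), but its coverability is at least $\sum_x\max_\pi\mathbb P^\pi[x_H=x]=(1+\alpha)^{H-1}$.

The closest structural idea is due to Jia et al. [9], who show that offline evaluation under realizability is governed by coverage in an aggregated model. Our lower bounds hide randomness in states that never recur, as in [7, 9].

**Weak actions:** Closeness of transitions in total variation has been used for treatment-effect estimation [6] and offline learning [16]. The capacity from actions to future states is known as empowerment [13]. The channels defining $C_A$ are the locally differentially private ones, for which information is known to scale quadratically in the privacy parameter [4, 5, 11].

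**Information-theoretic analysis:** We compare suboptimality with information gain as in [19], and remove the prior by minimax duality as in [1]. Grouping together the models that share a value function appears in [15], and fixing a policy one stage at a time appears in [18].

**Novelty of this work:** To our knowledge, learning under (1) with a value class has not been studied before. The main new step shows that the one-sided condition (1) becomes two-sided among the actions that the learner cannot rule out. Exploring those actions with a capacity-achieving distribution then gives the exact exponent.

### 1.3 Problem Setting, Notation, and Organization

**Episodic MDP:** Let $H,A\ge2$. There are finite state sets $\mathcal S_1,\dots,\mathcal S_H$, a one-point set $\mathcal S_{H+1}$, and actions $[A]$. An MDP $\mathcal M$ specifies an initial distribution and, for each $h$, $x\in\mathcal S_h$ and $a$, a joint law $P_h(x,a)$ of a reward in $[0,1]$ and a next state. The next-state marginal is $p_h(x,a)$. Stationary MDPs are a special case.

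We write $V_0^\pi$ for the value of a policy $\pi$, and set $\mathrm{gap}_h(x,a)=V_h^\star(x)-Q_h^\star(x,a)$. Then
$$V_0^\star-V_0^\pi=\mathbb E^\pi\sum_{h=1}^H\mathrm{gap}_h(x_h,a_h). \tag{2}$$

**Learning:** A learner plays $N$ episodes, each starting from the initial distribution, and observes states and rewards. It then outputs a policy $\hat\pi$. It has *accuracy* $\epsilon$ on $\mathcal M$ if $\mathbb E[V_0^\star-V_0^{\hat\pi}]\le\epsilon$.

**Notation and organization:** Logarithms are natural, and $I$ denotes mutual information. We write $p\cdot\varphi=\sum_yp(y)\varphi(y)$. For measures $(p_a)$ and a distribution $\mu$ on actions, $p_\mu=\sum_a\mu(a)p_a$. Section 2 states the results, Section 3 presents the two main tools, and the appendices contain the proofs.

### 1.4 Transition Suboptimality and Bounded Channels

Fix $\alpha\in(0,1)$, and put $\kappa=1/(1-\alpha)$ and $\ell=\log\kappa$.

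**Definition 1.1.** The class $\mathfrak M(\mathcal F,\alpha)$ consists of the MDPs with $Q^\star\in\mathcal F$ such that, at every $(x,h)$, the optimal action is unique and (1) holds for all $a$.

Let $N^\star=N^\star(H,A,\alpha,m,\epsilon)$ be the least $N$ with the following property. For all state sets and all $\mathcal F$ with $\log|\mathcal F|\le m$, some $N$-episode learner has accuracy $\epsilon$ on every member of $\mathfrak M(\mathcal F,\alpha)$.

**Definition 1.2.** A channel $W=(W_a)_{a\in[A]}$ is a family of distributions on a finite set. It is *$\kappa$-bounded* if $W_a\le\kappa W_b$ pointwise for all $a,b$. Define
$$C_A(\alpha)=\sup_{W\ \kappa\text{-bounded}}\ \max_\nu\ \sum_a\nu(a)\,\mathrm{KL}(W_a\|W_\nu).$$

Appendix C verifies that $C_A(\alpha)\to\log A$ as $\alpha\to1$, and that
$$\frac{\alpha^2}8\le C_A(\alpha)\le\frac{\ell^2}8,\qquad C_2(\alpha)=\log2-\mathsf h\Big(\frac{1-\alpha}{2-\alpha}\Big), \tag{3}$$
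where $\mathsf h$ is the binary entropy.

## 2 Main Results

We begin with the growth rate in $H$, which follows from the two non-asymptotic bounds below.

**Corollary 2.1 (Exact exponent).** Fix $A$, $\alpha_0<1$ and $c\ge2$. Uniformly over $\alpha\le\alpha_0$, $\ H\log A\le m\le H^c$ and $H^{-c}\le\epsilon\le1/8$,
$$\log(1+N^\star)=H\,C_A(\alpha)+O\big(\alpha\sqrt{H\log H}+\log H\big).$$

**Three regimes:** If $\alpha^2H=O(\log H)$, then $N^\star$ is polynomial. If $\alpha\to0$ and $\alpha^2H/\log H\to\infty$, then $N^\star=\exp((1+o(1))\alpha^2H/8)$. For fixed $\alpha$, the base of the exponential is $e^{C_A(\alpha)}$.

### 2.1 Capacity Lower Bound

**Proposition 2.2.** If $m\ge H\log A$ and $\epsilon\le1/8$, then
$$1+N^\star\ \ge\ \tfrac38\exp\big((H-1)C_A(\alpha)-2\ell\sqrt H\big).$$

The hard instance is a combination lock whose keystrokes pass through a noisy channel. Its transitions are known to the learner.

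### 2.2 Why $\alpha^2$ rather than $\alpha$?

Condition (1) allows an action to transmit order $\alpha$ nats to the next state, as in the tree of Section 1.2. The quadratic exponent requires three features of Definition 1.1 at once.

**Theorem 2.3.** Suppose $\alpha(H-1)\ge512$. Under each of the following changes to Definition 1.1, accuracy $1/8$ requires $1+N\ge\frac3{16}e^{\alpha(H-1)/220}$, even for classes of size at most $2^H$.

- **(a)** $A=2$, and the learner is given a class containing $\pi^\star$ in place of a class containing $Q^\star$.
- **(b)** $A=4$, and optimal actions need not be unique.
- **(c)** $A=2$, and (1) is replaced by $\mathrm{TV}(p_h(x,a),p_h(x,b))\le\alpha$ for all $a,b$.

For example, at $\alpha=H^{-1/2}$ a realizable value class permits polynomial learning, whereas a realizable policy class can require $e^{\Omega(\sqrt H)}$ episodes.

### 2.3 A Non-Asymptotic Upper Bound

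The general bound controls the moments of the gaps along the returned policy. Define
$$\mathcal L_q(\mathcal M,\pi)=\mathbb E^\pi\sum_{h=1}^H\mathrm{gap}_h(x_h,a_h)^q,\qquad\Gamma=\frac{700A^3H^6}{\alpha(1-\alpha)}.$$

**Theorem 2.4 (Main upper bound).** For every $\mathcal F$, $q\ge2$ and $N\ge1$, there is an $N$-episode learner such that, for all $\mathcal M\in\mathfrak M(\mathcal F,\alpha)$,
$$\mathbb E\,\mathcal L_q(\mathcal M,\hat\pi)\le\Gamma^q\exp\Big(HC_A(\alpha)+\frac{H\ell^2}{2(q-1)}\Big)\frac{\log|\mathcal F|}N. \tag{4}$$
Consequently, for $\epsilon\le1$,
$$N^\star\le\Big\lceil m\Big(\frac{H\Gamma}\epsilon\Big)^2\exp\Big(HC_A(\alpha)+\ell\sqrt{2H\log(H\Gamma/\epsilon)}\Big)\Big\rceil. \tag{5}$$

The factor $1/\alpha$ in $\Gamma$ is harmless: $\mathfrak M(\mathcal F,\alpha)$ grows with $\alpha$, so we may always replace $\alpha$ by $\alpha\vee H^{-1}$.

**Gaps and regret:** Take $q=2$ and put $\Lambda=\Gamma^2e^{5\ell^2H/8}\log|\mathcal F|$. If $\mathrm{gap}_{\min}$ is the smallest positive gap, then (2)–(4) give accuracy
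$$\min\Big\{\sqrt{H\Lambda/N},\ \frac{\Lambda}{N\,\mathrm{gap}_{\min}}\Big\}.$$
Committing to $\hat\pi$ after $\lceil(\Lambda K^2/H)^{1/3}\rceil$ episodes gives expected regret at most $H+2(H^2\Lambda K^2)^{1/3}$ over $K$ episodes.

## 3 Exploration via Plausible Actions

The proof rests on the observation that a lopsided transition law reveals which action is optimal. If two actions both remain credible as the optimal one, then by (1) each must dominate the other. The actions that need exploring therefore form a nearly $\kappa$-bounded channel.

Fix $q\ge2$, and set
$$s=\frac1{q-1},\qquad g=\exp\Big(\frac{C_A(\alpha)+s\ell^2/2}q\Big),\qquad\delta=\frac\alpha{32AH^3}.$$

### 3.1 Covering Mutually Dominating Actions

The first tool says that one distribution covers all such actions, at a cost set by the capacity.

**Lemma 3.1 (One-step design).** Let $p_1,\dots,p_A$ be distributions on a finite set. Let $B\subseteq[A]$ be nonempty, with
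$$\sum_y\big(p_a(y)-\kappa p_b(y)\big)_+\le\delta/A\qquad\text{for all }a,b\in B.$$
Then there is a distribution $\mu$ on $[A]$ such that, for all $a\in B$ and $\varphi\ge0$,
$$p_a\cdot\varphi\le e^{1/H}g\,(p_\mu\cdot\varphi^q)^{1/q}.$$

### 3.2 From Coverage to Information

The learner may never see a state twice, so it cannot estimate the true transitions. We apply Lemma 3.1 to a posterior average of the transitions instead. Once $Q^\star$ is fixed, both the Bellman equation and (1) are linear constraints on $P_h(x,\cdot)$, so they survive averaging. This is where we use uniqueness: it lets $Q^\star$ identify the dominating action.

**Proposition 3.2 (Information inequality).** Let $\mathcal M$ be drawn from a finitely supported prior on members of $\mathfrak M(\mathcal F,\alpha)$ with rewards in $\{0,1\}$. Let
$$J=\max_\mu I(Q^\star;\text{ one episode played with }\mu),$$
where $\mu$ ranges over randomized Markov policies. Then some deterministic policy $\pi$, depending only on the prior, satisfies
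$$\mathbb E\,\mathcal L_q(\mathcal M,\pi)\le\Gamma^qg^{qH}J.$$

A learner can gain at most $\log|\mathcal F|$ nats about $Q^\star$ in total, which leads to Theorem 2.4.

## 4 Conclusion

Transition suboptimality gives an exact interpolation between contextual bandits and the $A^H$ barrier, with a channel capacity as the exponent. We have not determined whether an oracle-efficient algorithm attains this exponent, or whether $\sqrt K$ regret with polynomial coefficients is possible throughout the polynomial regime. For the three variants in Theorem 2.3 we prove only lower bounds.

## Appendix A: Proof of the Upper Bound

### A.1 Proof of Lemma 3.1

We first trim the distributions to obtain an exactly $\kappa$-bounded channel. Let $w=\min_{b\in B}p_b$ pointwise, and let $u_a=\min\{p_a,\kappa w\}$ for $a\in B$. Then $w\le u_a\le\kappa w$, and the removed mass is
$$\delta_a:=\sum_y(p_a-\kappa w)_+\le\sum_{b\in B}\sum_y(p_a-\kappa p_b)_+\le\delta.$$
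Put $\rho=\delta/(\kappa-1)\le1/(4H)$. Add an output symbol $\dagger$, and define
$$W_a(y)=\frac{u_a(y)}{1+\rho},\qquad W_a(\dagger)=\frac{\rho+\delta_a}{1+\rho}\qquad(a\in B).$$
Since $(\rho+\delta)/\rho=\kappa$, this is a $\kappa$-bounded channel with at most $A$ inputs.

A capacity-achieving input law $\nu$ on $B$ has $\mathrm{KL}(W_a\|W_\nu)$ at most the capacity for every input $a$ [8, Theorem 4.5.1]. Thus, under $W_a$, the variable $\log(W_a/W_\nu)$ has mean at most $C_A(\alpha)$. It lies in $[-\ell,\ell]$, so Hoeffding's lemma gives
$$W_\nu\cdot(W_a/W_\nu)^{1+s}\le e^{sC_A(\alpha)+s^2\ell^2/2}=g^{1+s}.$$
Set $\varphi(\dagger)=0$. Hölder's inequality, with conjugate exponents $1+s$ and $q$, yields
$$u_a\cdot\varphi\le(1+\rho)\,g\,(p_\nu\cdot\varphi^q)^{1/q}.$$

Now let $\mu=(H\nu+\mathrm{Unif}[A])/(H+1)$. Then $p_\nu\le e^{1/H}p_\mu$ and $p_a\le2AHp_\mu$. Write $\Phi=(p_\mu\cdot\varphi^q)^{1/q}$. Using $q\ge2$, and Cauchy–Schwarz for the removed part,
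$$u_a\cdot\varphi\le e^{3/(4H)}g\,\Phi,\qquad(p_a-u_a)\cdot\varphi\le\sqrt{\delta\,p_a\cdot\varphi^2}\le\sqrt{2AH\delta}\,\Phi\le\frac\Phi{4H}.$$
Adding these and using $g\ge1$ proves the lemma. ∎

### A.2 Proof of Proposition 3.2

Let $\lambda_f=\mathbb P[Q^\star=f]$, and consider only $f$ with $\lambda_f>0$. Write $V^f_t(x)=\max_af_t(x,a)$, with $V^f_{H+1}=0$, and let $\pi_t^f(x)$ be the unique maximizer. Put
$$\tau=\frac\delta{2\kappa A}=\frac{\alpha(1-\alpha)}{64A^2H^3}.$$

For distributions $u,v$ and a function $0\le\varphi\le1$, we will use
$$u\cdot\varphi\le2\,v\cdot\varphi+2\min\{\mathrm{KL}(u\|v),\mathrm{KL}(v\|u)\}. \tag{6}$$
This holds because $u\le2v+2(\sqrt u-\sqrt v)^2$, and $\sum(\sqrt u-\sqrt v)^2$ is at most either divergence.

We choose $\pi_1,\dots,\pi_H$ in order. Fix $h$, and suppose $\pi_1,\dots,\pi_{h-1}$ have been chosen. The auxiliary objects below are built afresh for each $h$.

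**Step 1: an averaged model and an exploration policy.** Let $\mu_t=\pi_t$ for $t<h$, and let $\mu_h$ be uniform. For $t=h,\dots,H$ in turn, the rules $\mu_1,\dots,\mu_{t-1}$ determine the joint law of $(\mathcal M,x_t)$. Let $d_t$ be the law of $x_t$, and $d_t^f$ its law given $Q^\star=f$. Define
$$\bar P_t(x,a)=\mathbb E[P_t^{\mathcal M}(x,a)\mid x_t=x],\qquad P_t^f(x,a)=\mathbb E[P_t^{\mathcal M}(x,a)\mid x_t=x,\ Q^\star=f].$$
If a conditioning event is null, omit the condition $x_t=x$. Let $\bar p_t$ and $p_t^f$ be the next-state marginals.

The averaging weights do not depend on $a$, so
$$f_t(x,a)=\mathbb E_{P_t^f(x,a)}[r+V^f_{t+1}(x')],\qquad p_t^f(x,a)\le\kappa\,p_t^f(x,\pi_t^f(x)). \tag{7}$$
Define the mismatch
$$\eta_t(f,x)=\max_a\mathrm{TV}\big(P_t^f(x,a),\bar P_t(x,a)\big).$$
For $t>h$, the *plausible actions* are
$$B_t(x)=\{\pi_t^f(x):\eta_t(f,x)\le\tau\},$$
with $B_t(x)=\{1\}$ if this set is empty.

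If $b=\pi_t^f(x)$ and $\eta_t(f,x)\le\tau$, then (7) gives, for every $a$,
$$\sum_{x'}\big(\bar p_t(x'\mid x,a)-\kappa\bar p_t(x'\mid x,b)\big)_+\le(1+\kappa)\tau\le\delta/A.$$
Hence Lemma 3.1 applies to $\bar p_t(x,\cdot)$ and $B_t(x)$; it also applies trivially in the default case. Let $\mu_t(x)$ be the resulting distribution. This completes the recursion.

Given $x_t$, the action is drawn independently of $\mathcal M$. Therefore
$$d_{t+1}=\sum_xd_t(x)\sum_a\mu_t(a\mid x)\,\bar p_t(x,a)\qquad(t\ge h). \tag{8}$$

**Step 2: the mismatch is bounded by information.** Follow $\mu$ before stage $t$, and act uniformly at stage $t$. The chain rule for $I(Q^\star;x_t,a_t,r_t,x_{t+1})$ and Pinsker's inequality give
$$J\ge\sum_f\lambda_f\,\mathrm{KL}(d_t^f\|d_t)+\frac2A\sum_{f,x}\lambda_fd_t^f(x)\,\eta_t(f,x)^2. \tag{9}$$
For a function $G(f,x)$, write $\|G\|_t=(\sum_{f,x}\lambda_fd_t(x)|G(f,x)|^q)^{1/q}$. Since $\eta_t^q\le\eta_t^2$ and $A\ge2$, inequalities (6) and (9) imply
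$$\|\eta_t\|_t\le(AJ)^{1/q}. \tag{10}$$

**Step 3: planning over plausible actions.** Set $\bar V_{H+1}=0$, and define
$$\bar Q_t(x,a)=\mathbb E_{\bar P_t(x,a)}[r+\bar V_{t+1}(x')]\quad(t\ge h),\qquad\bar V_t(x)=\max_{a\in B_t(x)}\bar Q_t(x,a)\quad(t>h).$$
Let $D_t(f,x)=|V_t^f(x)-\bar V_t(x)|$, which is at most $H$. By (7),
$$|f_t(x,a)-\bar Q_t(x,a)|\le H\eta_t(f,x)+\bar p_t(x,a)\cdot D_{t+1}(f,\cdot). \tag{11}$$

Let $t>h$. If $\eta_t(f,x)\le\tau$, then $V_t^f(x)=\max_{a\in B_t(x)}f_t(x,a)$, so we can maximize (11) over $B_t(x)$. Otherwise $D_t(f,x)\le H\le(H/\tau)\eta_t(f,x)$. In both cases,
$$D_t(f,x)\le\frac H\tau\,\eta_t(f,x)+\max_{a\in B_t(x)}\bar p_t(x,a)\cdot D_{t+1}(f,\cdot).$$
Lemma 3.1, identity (8) and Minkowski's inequality now give
$$\|D_t\|_t\le\frac H\tau\|\eta_t\|_t+e^{1/H}g\,\|D_{t+1}\|_{t+1}.$$
Iterating, and using (10),
$$\|D_{h+1}\|_{h+1}\le e\,(H-1)\frac H\tau\,g^H(AJ)^{1/q}. \tag{12}$$

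**Step 4: choosing $\pi_h$.** Take $\pi_h(x)\in\arg\max_{a\in[A]}\bar Q_h(x,a)$, and put $\Delta(f,x)=\max_a|f_h(x,a)-\bar Q_h(x,a)|$.

Because $\mu_h$ is uniform, Jensen's inequality and (8) show that $\max_a\bar p_h(x,a)\cdot D_{h+1}(f,\cdot)$ has norm at most $A^{1/q}\|D_{h+1}\|_{h+1}$. Thus (10)–(12) give
$$\|\Delta\|_h\le\frac{eH^2}\tau\,g^H(A^2J)^{1/q}.$$

When $Q^\star=f$, the gap of $\pi_h(x)$ is at most $\min\{H,2\Delta(f,x)\}$. Under $\pi$, the pair $(Q^\star,x_h)$ has law $\lambda_fd_h^f(x)$. Applying (6) and (9) once more,
$$\mathbb E\,\mathrm{gap}_h(x_h,\pi_h(x_h))^q\le2\big(2\|\Delta\|_h\big)^q+2H^qJ\le4A^2\Big(\frac{2eH^2}\tau\Big)^qg^{qH}J.$$
Sum over $h$. The proposition follows because $4A^2H\le(2A\sqrt H)^q$ and $4eAH^{5/2}/\tau\le\Gamma$. ∎

### A.3 Proof of Theorem 2.4

The learner can replace each reward $r$ by a Bernoulli$(r)$ draw. This preserves transitions and values, so we may assume that rewards are binary.

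Fix a finitely supported prior. In episode $k$, play a policy attaining the maximal information $J_k$ for the current posterior. By the chain rule,
$$\sum_{k=1}^N\mathbb EJ_k=I(Q^\star;\text{ all }N\text{ episodes})\le\log|\mathcal F|.$$
Choose $k$ uniformly from $[N]$, and output the policy that Proposition 3.2 assigns to the posterior before episode $k$. The Bayes risk is at most $\Gamma^qg^{qH}\log|\mathcal F|/N$, which is the right side of (4).

There are finitely many deterministic $N$-episode learners, and every randomized learner is a mixture of them. Each MDP defines a bounded vector of risks, indexed by the deterministic learners. We have shown that every convex combination of these vectors has a coordinate no larger than the right side of (4). The same then holds on their closed convex hull, which is compact. The minimax theorem gives one mixture of learners that satisfies (4) for every MDP.

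For (5), identity (2) and Jensen's inequality give
$$\big(\mathbb E[V_0^\star-V_0^{\hat\pi}]\big)^q\le H^{q-1}\,\mathbb E\mathcal L_q(\mathcal M,\hat\pi).$$
Put $L=\log(H\Gamma/\epsilon)$. Accuracy $\epsilon$ is therefore reached once
$$N\ge m\exp\Big(qL+HC_A(\alpha)+\frac{H\ell^2}{2(q-1)}\Big).$$
With $q=2+\ell\sqrt{H/(2L)}$, the exponent is at most $2L+HC_A(\alpha)+\ell\sqrt{2HL}$. ∎

### A.4 Proof of Corollary 2.1

For $\alpha\le\alpha_0$ we have $\ell=O(\alpha)$ and $C_A(\alpha)=O(1)$, so the lower estimate follows from Proposition 2.2. The upper estimate is (5) applied with $\alpha\vee H^{-1}$. For that value, $\log(H\Gamma/\epsilon)=O(\log H)$. By (3), the replacement changes $HC_A(\alpha)$ by $O(1)$. ∎

## Appendix B: Proofs of the Lower Bounds

Throughout, $n=H-1$. We regard the output $\hat\pi$ as being played in an extra episode, numbered $N+1$.

### B.1 Proof of Proposition 2.2

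**Construction.** Fix a $\kappa$-bounded channel $W$ on $\mathcal Y$ and an input law $\nu$, with mutual information $I_0$. After deleting unused outputs, all entries of $W$ are positive.

Let $\mathcal S_h=\mathcal Y^{h-1}$. At stages $h\le n$, action $a$ appends a symbol drawn from $W_a$. Condition (1) then holds whichever action is optimal.

For $\theta\in[A]^n$, define
$$Z_\theta(y)=\sum_{t=1}^n\log\frac{W_{\theta_t}(y_t)}{W_\nu(y_t)},\qquad b=nI_0-2\ell\sqrt n.$$
The MDP $\mathcal M_\theta$ pays a prize of $1/2$ at stage $H$ if $Z_\theta(x_H)\ge b$.

To break ties, action $a$ also pays $a\xi_h$ at stage $h$, where $\xi_h\in(0,\frac1{16AH})$ does not depend on $\theta$. Choose $\xi_H,\dots,\xi_1$ in this order. Each possible tie at stage $h$ excludes one value of $\xi_h$, so all optimal actions can be made unique. These payments total at most $1/16$ per episode.

Let $\mathcal F=\{Q^\star_{\mathcal M_\theta}:\theta\in[A]^n\}$, and draw $\theta\sim\nu^{\otimes n}$.

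**The optimal value.** Suppose the actions $\theta_1,\dots,\theta_n$ are played. Averaging over $\theta$, the variable $Z_\theta(x_H)$ is a sum of $n$ independent terms in $[-\ell,\ell]$, each with mean $I_0$. By Chebyshev's inequality, the prize is won with probability at least $3/4$. Hence $\mathbb EV_0^\star\ge3/8$.

**The learner's value.** For fixed $y$ we have $\mathbb E_\theta e^{Z_\theta(y)}=1$, so $\mathbb P_\theta[Z_\theta(y)\ge b]\le e^{-b}$.

Couple the learner's run with its run in the prize-free MDP, which does not depend on $\theta$. The two runs agree until the first prize. A union bound over the $N+1$ episodes gives
$$\mathbb EV_0^{\hat\pi}\le\tfrac1{16}+\tfrac12(N+1)e^{-b}.$$
Accuracy $1/8$ therefore forces $N+1\ge\frac38e^b$. Taking the supremum over $(W,\nu)$ completes the proof. ∎

### B.2 Proof of Theorem 2.3

**Construction.** Fix $N$, let $\beta=\alpha/2$, and draw $\theta$ uniformly from $\{1,2\}^n$. The state at stage $t$ is
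$$(i_1,z_1,\dots,i_{t-1},z_{t-1},i_t).$$
Each label $i_t$ is a fresh uniform draw from a set of size $16H(N+1)^2$.

At stage $t\le n$, the action produces a symbol $y_t\in\{0,1,2\}$, and the next state records $z_t$. In the rules below, all unassigned probability goes to $y_t=0$. The table $\omega$ has independent uniform entries. It is drawn once, as part of the MDP, and is not shown to the learner.

- **(a)** Here $\omega(t,i)\in\mathbb Z_3$. Action $\theta_t$ produces $y_t=\theta_t$ with probability $\beta$, and the other action produces $0$. The record is $z_t=y_t+\omega(t,i_t)\bmod3$.
- **(b)** Here $\omega(t,i)\in\{0,1\}$, and actions are pairs $(j,k)\in\{1,2\}\times\{0,1\}$. The symbol $j$ has probability $\beta$. The symbol $3-j$ has probability $\beta\,\mathbf 1\{k=\omega(t,i_t)\}$ if $j=\theta_t$, and probability $\beta/2$ otherwise. The record is $z_t=y_t$.
- **(c)** Action $a$ produces $y_t=a$ with probability $\beta$. The record is $z_t=y_t$.

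The *score* is $Z=\#\{t:y_t=\theta_t\}$. Given $(\theta,\omega)$, it is a function of the state. At stage $H$, action $1$ pays a Bernoulli prize with mean
$$\psi(Z)=\big(1+e^{-(Z-7\beta n/8)/8}\big)^{-1}.$$
In case (b), "action 1" means any one fixed action. All other rewards are zero.

**The assumptions hold.** Since $\psi$ is strictly increasing, the optimal actions at stages $t\le n$ are exactly those that score with probability $\beta$. At current score $Z$, the optimal value is $\mathbb E\,\psi(Z+\mathrm{Bin}(n-t+1,\beta))$.

In (a), the optimal policy is unique and depends only on $\theta$. Condition (1) holds because $1-\beta\ge1-\alpha$.

In (b), $Q^\star$ depends only on $\theta$. The optimal action $(\theta_t,\omega(t,i_t))$ gives the symbols $0,1,2$ probabilities $1-\alpha,\beta,\beta$, so it satisfies (1) against every action.

In (c), $Q^\star$ depends only on $\theta$, optimal actions are unique, and the total variation distance is at most $\beta$.

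In each case the class has at most $2^n$ members. Since $\beta n\ge256$, Chebyshev's inequality gives $\mathbb P[\mathrm{Bin}(n,\beta)\ge7\beta n/8]\ge3/4$. Hence $V_0^\star\ge3/8$.

**The learner's value.** Consider an idealized run in which prizes are withheld and every look-up of $\omega$ returns a fresh draw. It can be coupled with the true run until a prize is won or a label repeats within a stage. A repetition has probability at most $1/16$.

In the idealized run, the transcript is independent of $\theta$, and each episode's score has the following law.

- In (a), the records are uniform and independent of $\theta$ and of the coins that decide whether to score. The actions therefore share this independence, and $Z\sim\mathrm{Bin}(n,\beta/2)$.
- In (b), the symbols $j$ and $3-j$ have probabilities $\beta$ and $\beta/2$, whatever $\theta_t$ is. Given the transcript, each nonzero symbol of the episode matches $\theta_t$ independently with probability $1/2$. Thus $Z\sim\mathrm{Bin}(n,3\beta/4)$.
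- In (c), the same argument gives $Z\sim\mathrm{Bin}(n,\beta/2)$.

In all three cases,
$$\mathbb E\,\psi(Z)\le e^{-7\beta n/64}\,\mathbb Ee^{Z/8}\le\exp\Big(\beta n\big[\tfrac34(e^{1/8}-1)-\tfrac7{64}\big]\Big)\le e^{-\beta n/110}.$$
It follows that $\mathbb EV_0^{\hat\pi}\le\frac1{16}+(N+1)e^{-\beta n/110}$. Accuracy $1/8$ therefore forces $N+1\ge\frac3{16}e^{\alpha n/220}$. ∎

## Appendix C: Estimates for the Capacity

These facts are familiar from the privacy literature (see, e.g., [4, 11]). We include short proofs.

**Upper bound.** Let $W$ be $\kappa$-bounded, let $w=\min_aW_a$, and let $\bar w$ be $w$ normalized to a distribution. On the common support, $\varphi=\log(W_a/w)$ lies in $[0,\ell]$.

Put $K(t)=\log(\bar w\cdot e^{t\varphi})$. Then $K''(t)$ is the variance of $\varphi$ under a tilted law, so it is at most $\ell^2/4$. Therefore
$$\mathrm{KL}(W_a\|\bar w)=K'(1)-K(1)=\int_0^1tK''(t)\,dt\le\frac{\ell^2}8.$$
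The mutual information is at most $\sum_a\nu(a)\mathrm{KL}(W_a\|\bar w)$, so $C_A(\alpha)\le\ell^2/8$.

**Lower bound.** The binary symmetric channel with crossover probability $1/(1+\kappa)=(1-\alpha)/(2-\alpha)$ is $\kappa$-bounded. This probability differs from $1/2$ by at least $\alpha/4$. By Pinsker's inequality, the channel's capacity is at least $\alpha^2/8$.

**Two actions.** If $(W_1,W_2)$ is $\kappa$-bounded, then
$$U_1=\frac{\kappa W_1-W_2}{\kappa-1},\qquad U_2=\frac{\kappa W_2-W_1}{\kappa-1}$$
are distributions, and $W_a=(\kappa U_a+U_{3-a})/(\kappa+1)$. So $W$ is the binary symmetric channel above followed by $U$. Data processing gives the formula for $C_2$ in (3).

**The limit $\alpha\to1$.** We always have $C_A(\alpha)\le\log A$. The channel $W_a(y)\propto\kappa^{\mathbf 1\{y=a\}}$ on $[A]$ is $\kappa$-bounded and tends to the noiseless channel as $\kappa\to\infty$. Hence $C_A(\alpha)\to\log A$. ∎
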